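# The Locality Gap of Branch Exchange for Electricity Distribution Network Reconfiguration

Claude

*Autonomous unpublished manuscript*

## Abstract

*Branch exchange lowers the losses of a radial distribution network by closing one switch and opening another, until no such exchange helps. Khodabakhsh et al. gave a performance bound for it, but that bound does not compare the final loss with the optimum multiplicatively. This paper asks how much better a locally optimal spanning tree must be than an arbitrary one. With $n$ unit loads and unit resistances, every spanning tree is within a factor $n^2$ of the optimum. We prove that the worst local optimum has ratio $\Theta(n^2/\log^2 n)$, even on planar networks, and even if any fixed number $k$ of exchanges may be made simultaneously. On planar networks of maximum degree four the worst ratio is $\Theta(n)$, the same order as for an arbitrary tree. With unit loads and general resistances it is $n^{\Theta(n/k)}$.*

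## 1. Introduction

A distribution network contains more lines than it uses at any one time. The operator sets the switches so that the closed lines form a spanning tree rooted at the substation. Each line dissipates power in proportion to the square of its flow, and *Distribution Network Reconfiguration* (DNR) asks for the tree with the least total loss.

The standard heuristic is *branch exchange* [2, 3], a local search that replaces one tree line at a time. Khodabakhsh et al. [1] proved that DNR is strongly NP-hard even for *uniform* networks, in which all demands and resistances equal one. They also analyzed branch exchange from an arbitrary initial tree, and found that it reached the optimum of a 33-bus network from each of 1000 random starts. This raises the question of what local optimality by itself is worth. We answer it by determining the *locality gap*, the worst ratio between a local and a global optimum, when up to $k$ lines may be exchanged at once.

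**Our results:** Let $n$ be the number of load buses, and let $1\le k\le n^{1/50}$.

1. On uniform networks the locality gap is
$$\Omega\!\left(\frac{n^2}{k^{25}\log^2 n}\right)\qquad\text{and}\qquad O\!\left(\frac{n^2\log^2(2k)}{k^2\log^2 n}\right).$$
The lower bound holds on planar networks whose load buses have degree at most four. For fixed $k$, local optimality therefore improves on the trivial bound $n^2$ by a factor of order exactly $\log^2 n$. For $k=n^{o(1)}$ the gap is still $n^{2-o(1)}$.

2. If the substation also has degree at most four, every spanning tree has ratio at most $4n$. We show that the gap on such planar networks is $\Omega(n/k^{11})$.

3. With unit demands and arbitrary resistances the gap is $n^{\Theta(n/k)}$. If demands are also arbitrary, it is unbounded on networks with $O(k)$ buses.

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 proves the lower bounds for uniform networks, and Section 5 proves the performance guarantee. Section 6 treats general resistances, and Section 7 concludes.

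## 2. Related Work

Branch exchange goes back to Civanlar et al. [2], who computed the effect of one exchange, and to Baran and Wu [3]. Míguez et al. [4] added pairs of exchanges to escape local minima, a method covered by our case $k=2$. Peng and Low [5] studied how to choose a single exchange efficiently.

The closest work is [1], which extends the loss $L$ to a supermodular function on sets of lines. If $M$ is the value of this function on the whole network, their bound reads $M-L(T)\ge(\frac16-\epsilon)(M-\mathrm{OPT})$. Gupta et al. [6] pointed out that the dependence on $M$ can make the resulting ratio arbitrarily weak. Our lower bounds thus do not contradict [1]. Inoue et al. [7] also remark that local minima can be arbitrarily poor. We know of no earlier determination of the gap in terms of network size, even for $k=1$.

Other algorithms do have multiplicative guarantees. A shortest-path tree is an $n$-approximation [6], and uniform grids admit constant factors [6, 8]. Wallisch et al. [9] obtained a randomized $O(\sqrt n)$-approximation for uniform resistances. Our results show that no analysis of branch exchange from an arbitrary tree can match even the shortest-path guarantee.

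Outside DNR, Gałązka and Wdowicka [10] determined locality gaps for a related assignment problem. Excluding short cycles to defeat $k$ simultaneous changes is an idea used for the traveling salesman problem by Chandra, Karloff and Tovey [11]. We apply it to an auxiliary graph on the feeders. The counting bound (6) below is the Hardy–Littlewood covering argument on a tree.

## 3. Problem Formulation

We use the model of [1] without reactive demand. A network is a connected graph with a substation and $n$ load buses, and line $e$ has resistance $R_e\ge0$. Each load bus has demand one, except in Corollary 2.

Fix a spanning tree $T$ rooted at the substation. Lines outside $T$ are called *ties*. For a load bus $v$, let $e_v$ be the line to its parent. The flow $f(v)$ on $e_v$ is the number of buses in the subtree of $v$. The *depth* and the *voltage drop* of $v$ are
$$D(v)=\sum_w R_{e_w},\qquad \varphi(v)=\sum_w R_{e_w}f(w),$$
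where $w$ ranges over the load buses on the path from $v$ to the substation, including $v$. Both vanish at the substation. The loss is
$$L(T)=\sum_v R_{e_v}f(v)^2=\sum_v\varphi(v),$$
and $\mathrm{OPT}$ is its minimum over spanning trees. In a uniform network, $n\le L(T)\le n^3$ for every $T$.

**Definition 1 (Locality gap).** The tree $T$ is *$k$-optimal* if $L(T')\ge L(T)$ for every spanning tree $T'$ with $|T'\setminus T|\le k$. The *locality gap* of a class of networks is the supremum of $L(T)/\mathrm{OPT}$ over the $k$-optimal trees of its members with $\mathrm{OPT}>0$.

The algorithm of [1] accepts only exchanges that reduce the loss below $(1-\epsilon)L(T)$. Our lower bounds apply for every $\epsilon\ge0$. Our upper bounds concern $\epsilon=0$, which takes at most $n^3$ iterations on uniform networks.

**Assumption 1.** The number $n$ exceeds a sufficiently large absolute constant, and $1\le k\le n^{1/50}$.

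All implied constants are absolute unless $k$ is said to be fixed. The symbols $f,D,\varphi$ always refer to $T$. Given a second tree $T'$, a bus is *displaced* if its parents in $T$ and $T'$ differ, and a tie is *closed* if it belongs to $T'$. The following lemma is the formula of [2], written for several exchanges.

**Lemma 1 (Exchange formula).** *Let $\delta$ be the signed flow of $T'$ minus that of $T$. Then*
$$L(T')-L(T)=\sum_e R_e\delta_e^2-2\sum_{uv}x_{uv}\big(\varphi(v)-\varphi(u)\big).$$
*The second sum is over closed ties, where $u$ is the parent of $v$ in $T'$ and $x_{uv}$ is the flow on the tie.*

*Proof.* Expanding the squares gives $\sum_eR_e\delta_e^2+2\sum_vR_{e_v}f(v)\delta_{e_v}$. Here $R_{e_v}f(v)$ is the increase of $\varphi$ along $e_v$. Since $\delta$ is a circulation, the sum over all lines of $\delta_e$ times the increase of $\varphi$ is zero. The sum over tree lines is therefore minus the sum over ties. ∎

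## 4. Lower Bounds

All networks in this section are uniform. We first give a sufficient condition for $k$-optimality, and then build trees of large loss that satisfy it.

### 4.1. Rigid Trees

Suppose that $T$ consists of a subtree containing the substation, called the *hub*, and disjoint paths called *feeders*. Each feeder hangs from a hub bus by its first bus. For a feeder bus $v$, let $\ell(v)$ be the number of buses on its feeder and $j(v)\in\{1,\dots,\ell(v)\}$ its position. Thus $f(v)=\ell(v)+1-j(v)$. Put $\eta=2^{-16}k^{-3}$.

**Definition 2 (Rigidity).** Such a tree is *rigid* if the following conditions hold.

- **(A)** All hub buses from which feeders hang have the same voltage drop.
- **(B)** Every tie joins two different feeders. For either naming $u,v$ of its ends,
$$|j(u)-j(v)|\le\eta\min\{j(v),f(v)\},\qquad|\ell(u)-\ell(v)|\le\eta f(v).$$
- **(C)** Ties between the same two feeders do not cross: their ends occur in the same order on both feeders.
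- **(D)** The simple graph on the feeders, in which two feeders are adjacent if a tie joins them, has no cycle of length at most $k$.

**Lemma 2.** *Every rigid tree is $k$-optimal.*

We prove this in Section 4.4.

### 4.2. A Planar Construction

We surround a few long feeders by gradually shorter and more numerous ones. The change is slow enough to keep the tree rigid, while a good tree can run across the feeders. Put $K=k+2$ and $q=8/\eta=2^{19}k^3$.

**Lemma 3.** *Let $h_0\ge16q$ be an integer, and let $\Lambda=64Kq^2\ln h_0$. There is a planar uniform network with $N\le12Kqh_0$ load buses, each of degree at most four, that has*

1. *a rigid tree $T$ whose hub is the substation and whose feeders include $K$ of length $2h_0$;*
2. *a spanning tree $S$ in which every line carries at most $33\Lambda$.*

*Proof.* Define $s_i=\lfloor h_i/q\rfloor$ and $h_{i+1}=h_i-s_i$. Let $H$ be the first index with $s_H<16$. For $i\le H$ we have $s_i\ge8$ and $s_i\ge h_i/(2q)$. Hence
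$$H\le2q\ln h_0,\qquad\sum_{i\le H}h_i\le2qh_0.\tag{1}$$
Put $\Lambda_i=\Lambda+iK\le2\Lambda$.

**The network.** A *cable of level $i$* is a grid with $K$ rows and $2h_i$ columns. The first bus of every row is joined to the substation. The rows are the feeders of $T$, so the vertical lines are ties. There is one cable of level 0, and each cable of level $i<H$ has one or more *children* of level $i+1$.

The tree $S$ consists of all vertical lines and one *outlet* per column. The outlet joins the bottom bus of the column to its parent in $S$. At level $H$, the outlets are the lines of the bottom feeder, including its line to the substation.

For $i<H$ we define outlets and children in order of increasing level. Write $h=h_i$, $s=s_i$, $h'=h-s$ and $s'=s_{i+1}$.

- *Tail columns, $j>h+2s$.* Let $t=\lfloor(2h+1-j)/q\rfloor\le s$. If $t\ge1$, the outlet is a new *return tie* to the top of column $j-t$ of the same cable. If $t=0$, which happens for the last $q-1$ columns, it is the bottom-row line to column $j-1$.

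- *Middle columns, $h'<j\le h+2s$.* The *weight* of such a column is $K$ plus the $S$-flow on any outlet ending at its top. We check below that it is at most $\Lambda_i$. Partition these columns into as few intervals, or *bins*, of weight at most $\Lambda_i$ as possible. If there are $p$ bins, divide them as evenly as possible into $\lceil p/s'\rceil$ consecutive groups, and create one child per group. For the $r$-th bin of a group, the outlet of its first column is a new tie to the top of column $h'+r$ of that child. Every other column of the bin uses the bottom-row line to its predecessor.

- *Head columns, $j\le h'$.* The outlet is a new tie to the top of column $j$ of the first child.

Every outlet leads to an earlier column, a later level, or the substation. Hence $S$ is a spanning tree.

**Flows in $S$.** In a cable of level $i$, head ties arrive in columns $[1,h_i]$, bin ties in $(h_i,h_i+s_i]$, and return ties beyond $h_i+s_i$. The map $j\mapsto j-t$ is strictly increasing. So each top bus receives at most one outlet, and all load buses have degree at most four.

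A head tie arriving at level $i$ carries at most $iK$, and a bin tie at most $\Lambda_{i-1}$. Following a return tie multiplies $2h+1-j$ by at least $1+1/(2q)$. A chain of return ties thus contains at most $1+4q\ln h_0$ tail columns. Allowing for the last $q-1$ columns, a tail outlet carries at most $5Kq\ln h_0$. All weights are therefore at most $\Lambda_i$, and every line on a level $i<H$ carries at most $2\Lambda$.

At level $H$ we have $s_H<16$ and $h_H<16q$. The total flow through a cable there is at most
$$2\Lambda s_H+HKh_H+2Kh_H\le33\Lambda.$$

**Size.** Let $M_i$ be the number of buses on levels $0,\dots,i-1$. The *intake* of a cable is the total $S$-flow on the ties from its parent cable. The intakes at level $i$ sum to $M_i$.

Two consecutive bins together weigh more than $\Lambda$. A level-$i$ cable with a sibling receives at least $\lfloor s_i/2\rfloor$ bins, so its intake is at least $\Lambda\lfloor s_i/4\rfloor\ge\Lambda s_i/8$. An only child has at least the intake of its parent, and $s_i$ is nonincreasing. Hence, if level $i$ has several cables, each has intake at least $\Lambda s_i/8$.

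Level $i$ therefore has at most $1+8M_i/(\Lambda s_i)$ cables, and
$$M_{i+1}\le\Big(1+\frac{32Kq}{\Lambda}\Big)M_i+2Kh_i\le\Big(1+\frac1H\Big)M_i+2Kh_i.$$
With $M_0=0$ and (1), this gives $N=M_{H+1}\le12Kqh_0$.

**Rigidity.** Condition (A) is immediate, and each family of ties preserves order, which gives (C). In the graph on the feeders, each cable forms a path or a cycle on $K$ vertices. Each child is attached to its parent by one edge. This gives (D).

For (B), vertical lines preserve both $j$ and $\ell$. A return tie preserves $\ell$ and changes $j$ by at most $1/q$ times the smaller flow at its ends. That flow is at most $h$, and both positions exceed $h$.

Head ties and bin ties change $\ell$ by $2s$ and have flow at least $h/2$ at both ends. Head ties preserve $j$. Bin ties change $j$ by at most $3s$, and both positions are at least $h/2$. Since $3s\le\eta h/2$, condition (B) follows.

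**Planarity.** By induction from level $H$, we draw each cable and its descendants in a rectangle. The lines to the substation leave through its lower side, and the tops of columns $1,\dots,h_i+s_i$ are accessible in order from its upper side.

Draw the grid with column 1 on the left, and bend its substation lines down along the left side. Draw the return ties as nested arcs around the right end. They enclose only bottom buses beyond $h+2s$ and top buses beyond $h+s$. Place the children's rectangles in order below the remaining bottom buses. Head ties and bin ties preserve the left-to-right order, so they can be added without crossings. Finally, place the substation below the level-0 rectangle. ∎

**Theorem 1 (Lower bound).** *On planar uniform networks whose load buses have degree at most four, the locality gap is $\Omega\big(n^2/(k^{25}\log^2n)\big)$.*

*Proof.* Apply Lemma 3 with $h_0=\lfloor n/(12Kq)\rfloor$, which is at least $16q$ by Assumption 1. Add $n-N$ leaves at the substation. The tree $T$ is $k$-optimal by Lemma 2. We have $L(T)\ge Kh_0^3$ and $\mathrm{OPT}\le n(33\Lambda)^2$, so the ratio is $\Omega\big(n^2/(K^4q^7\ln^2n)\big)$. ∎

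### 4.3. Substations of Bounded Degree

If the substation has degree at most four, its lines alone lose at least $n^2/4$. Every spanning tree then has ratio at most $4n$. For fixed $k$, local optimality improves this by at most a constant factor.

**Theorem 2 (Bounded degree).** *On planar uniform networks of maximum degree four, the locality gap is $\Omega(n/k^{11})$.*

*Proof.* Apply Lemma 3 with $h_0=\lfloor n/(768Kq)\rfloor$, so that $N\le n/64$. We move the feeders to a new hub.

Attach to a new substation a complete binary tree with $2^A-1\le n$ buses, where $A$ is maximal. It has more than $16N$ leaves. Attach also a balanced binary tree with the remaining $n-2^A+1$ buses, if there are any.

For a feeder $P$, let $w(P)$ be the larger of its length and the $S$-flow on its first line. Then $\sum_Pw(P)\le2N$. Choose $a=a(P)$ with $4w(P)\le2^a<8w(P)$.

Take the feeders in their planar order, and greedily reserve disjoint subtrees of size $2^a-1$ in the complete tree, from left to right. Each reservation uses $2^{a-1}$ leaves and skips fewer than $2^{a-1}$. So $16N$ leaves suffice.

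Rebuild the subtree reserved for $P$, keeping its root $u$ and its size. Give $u$ two child subtrees. One is a balanced binary tree with $a-1$ buses. The other has a root $c$ and $2^a-1-a>w(P)$ buses. It consists of $c$, the feeder $P$ hanging from $c$, and a balanced binary tree under $c$ for the remainder. Keep all ties between feeders. The network is planar, has maximum degree four, and has $n$ load buses.

Since $2^a-1-a=\sum_{b=1}^{a-1}(2^b-1)$, we have $\varphi(c)=\sum_{b=1}^A(2^b-1)$ for every feeder. Thus (A) holds, and the new tree $T$ is rigid. Its loss is at least $Kh_0^3=\Omega(n^3/k^{11})$.

For comparison, take the hub together with the lines of $S$. The flow into $u$ is at most $2^a-1+w(P)\le2(2^a-1)$. So every remaining line of the complete tree carries at most twice its original flow, and $uc$ carries less than the line into $u$. A balanced binary tree with $z$ buses loses $O(z^2)$. Altogether, $\mathrm{OPT}=O(n^2+n\Lambda^2)=O(n^2)$. ∎

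### 4.4. Proof of Lemma 2

Let $T'\ne T$ close at most $k$ ties, and put $E=\sum_e\delta_e^2>0$. We show that the second term in Lemma 1 is smaller than $E$.

If $w$ is displaced, then $e_w$ is open or reversed in $T'$, so $|\delta_{e_w}|\ge f(w)$. A *cluster* is a maximal set of feeders connected by closed ties. By (B), any two lengths in a cluster have ratio between $3/4$ and $4/3$. Also, $|f(u)-f(v)|\le2\eta f(v)$ for every tie $uv$.

**Claim 1.** *Every displaced feeder bus $w$ satisfies $f(w)^2j(w)\le256kE$.*

Write $d=j(w)$ and $\ell=\ell(w)$. If $d<8k$, the line $e_w$ alone proves the claim. Otherwise put $b=\lfloor d/(8k)\rfloor\ge d/(16k)$. Divide the positions $1,\dots,4kb$, all at most $d/2$, into $4k$ consecutive bands of size $b$.

Discard a band if it contains the position of a feeder bus $u$ with $e_u\notin T'$. Discard it also if it meets the closed interval between the positions of the ends of a closed tie. By (B), an interval that meets a band has length at most $\eta d/2\le b$, so it meets at most two bands. At most $3k$ bands are discarded. Fix a remaining one.

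Every feeder in the cluster of $w$ extends beyond this band. On each such feeder, the $b$ lines $e_u$ with $u$ in the band form a path in $T'$ whose inner buses have degree two. These lines are therefore all reversed or all directed as in $T$.

If they are reversed on some feeder, each has $|\delta_e|\ge3\ell/4-d/2\ge f(w)/4$. Then $E\ge bf(w)^2/16$, which proves the claim.

Suppose instead that no bus of the cluster in the band is displaced. For a feeder $P$ of the cluster with a displaced bus beyond the band, let $z(P)$ be the first such bus. The *stem* of $P$ is the set of buses beyond the band and strictly before $z(P)$.

We walk between feeders, starting with that of $w$. Suppose that a closed tie $uv$ has $u$ in the stem of the current feeder $P$. Since $u$ is not displaced, it is the parent of $v$ in $T'$. So $v$ is displaced, and it lies beyond the band by the choice of the band. Move to its feeder $Q$. We have
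$$f(z(Q))\ge f(v)\ge(1-2\eta)f(z(P)).$$

The next step cannot return to $P$. It would use a tie from a bus before $v$ on $Q$ to a bus after $u$ on $P$, contrary to (C). By (D), the pairs of feeders joined by closed ties form a forest with at most $k$ edges. The walk thus stops within $k$ steps, at a feeder $P$ whose stem meets no closed tie. At this feeder, $f(z(P))\ge(1-2\eta)^kf(w)\ge f(w)/4$.

The bus $z(P)$ is displaced and its predecessor is not, so the line between them is open. No closed tie meets the band or the stem of $P$. Hence each of the $b$ band lines of $P$ loses exactly $f(z(P))$ units of flow. Again $E\ge bf(w)^2/16$, which proves Claim 1.

**Claim 2.** *If a closed tie carries flow $x$ into $v$, then $x^2j(v)\le384^2k^3E$.*

Write $\ell=\ell(v)$, and suppose first that $x\ge3\ell$. Follow $T'$ from $v$ toward the substation until the first hub bus, to which we assign position 0. For each $i\in\{1,\dots,j(v)\}$, some line of this path passes from a position at least $i$ to a smaller position than $i$.

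A feeder line accounts for one value of $i$, and by (B) a tie accounts for at most $\eta j(v)$. So the path contains at least $j(v)/2$ feeder lines. Each carries at least $x$ in $T'$ and at most $4\ell/3<x/2$ in $T$. Thus $E\ge x^2j(v)/8$.

Now suppose that $x<3\ell$, and put $\tau=x/(12k)<\ell/4$. Some downward path from $v$ in $T'$ reaches a bus with $f\ge\tau$ without entering the hub. There are two cases.

- If the $T'$-subtree of $v$ meets the hub, a path to the hub passes the first bus of a feeder in the cluster. There $f\ge3\ell/4$.
- Otherwise the subtree is a union of at most $k$ feeder segments. The first bus of the longest has $f\ge x/k$.

Let $w$ be the first bus on this path with $f(w)\ge\tau$. If $w=v$, it is displaced. If not, its $T'$-parent $w'$ has $f(w')<\tau\le f(w)$, so $w$ is again displaced. In that case $f(w)\le2f(w')<\ell/2$, and hence $j(w)\ge3\ell/4-\ell/2\ge j(v)/4$. In both cases Claim 1 gives $\tau^2j(v)\le1024kE$, which proves Claim 2.

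**Conclusion of the proof.** By (A), there is a constant $\Phi$ such that $\varphi=\Phi+j(\ell+\frac12)-\frac12j^2$ on all feeders. For a closed tie $uv$, put $\alpha=j(u)-j(v)$ and $\beta=\ell(u)-\ell(v)$. Then (B) gives
$$|\varphi(u)-\varphi(v)|=\Big|\beta j(v)+\alpha\Big(f(v)-\tfrac12+\beta-\tfrac\alpha2\Big)\Big|\le3\eta f(v)j(v).$$
The two claims give $x_{uv}f(v)j(v)\le6144k^2E$. By Lemma 1,
$$L(T')-L(T)\ge E-2k\cdot3\eta\cdot6144k^2E=\tfrac7{16}E>0.\qquad∎$$

## 5. Performance Guarantee

We now show that the factor $\log^2n$ in Theorem 1 cannot be removed. In a local optimum, the voltage drop can typically fall by only a bounded factor across a line. Power reaching a bus with a large drop must therefore cross many scales, even in the optimal tree. The first lemma holds for arbitrary resistances.

**Lemma 4 (Rerouting).** *Let $T$ be $k$-optimal. Let $u_0,\dots,u_r=v$ be a simple path of total resistance $\rho$, with $1\le r\le k$ and $\varphi(u_i)>\varphi(v)$ for all $i<r$. Let $X$ be the number of buses in the union of the subtrees of $u_0,\dots,u_{r-1}$. Then, for each $i<r$,*
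$$f(u_i)\varphi(u_i)\le2X\varphi(v)+X^2\big(D(v)+\rho\big).$$

*Proof.* The hypothesis on $\varphi$ implies that $v$ lies in none of these subtrees. Making $u_{t+1}$ the parent of $u_t$ for all $t<r$ therefore gives a spanning tree $T'$ with $|T'\setminus T|\le k$.

Let $g(w)$ count the buses in the $T$-subtree of $w$ whose path to $w$, ends included, avoids $u_0,\dots,u_{r-1}$. Always $g(w)\le f(w)$. If $w$ is $u_i$ or an ancestor of it, then $g(w)\le f(w)-f(u_i)$, so $g(w)^2\le f(w)^2-f(u_i)f(w)$. Hence
$$\sum_wR_{e_w}g(w)^2\le L(T)-f(u_i)\varphi(u_i).$$

In $T'$, the lines of the given path carry at most $X$. Every other line $e_w$ carries $g(w)$, plus $X$ if it lies between $v$ and the substation. Thus
$$L(T')\le L(T)-f(u_i)\varphi(u_i)+2X\varphi(v)+X^2D(v)+X^2\rho.$$
Now use $L(T')\ge L(T)$. ∎

**Theorem 3 (Performance guarantee).** *Every $k$-optimal tree of a uniform network satisfies*
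$$L(T)\le\frac{256\,n^2\ln^2(8k^6)}{k^2\ln^2n}\,\mathrm{OPT}.$$

*Proof.* Put $y(u)=\sqrt{1+\varphi(u)}$. For load buses put $\sigma(u)=\max\{1,f(u)/D(u)\}$. Flows increase strictly toward the substation, so $\varphi\ge D(D+1)/2$ and $\varphi\ge fD$. Hence
$$D(u)+1\le2y(u),\qquad f(u)\le\sqrt{\sigma(u)}\,y(u).\tag{2}$$

**One line.** For every line $uv$ with $u$ a load bus, we claim that
$$y(u)-y(v)\le f(u).\tag{3}$$
We may assume $\varphi(u)>\varphi(v)$, so $v$ is outside the subtree of $u$. If $v$ is the parent of $u$, then $\varphi(u)-\varphi(v)=f(u)$ and (3) follows. Otherwise, making $v$ the parent of $u$ sends $f(u)$ units around a cycle with at most $D(u)+D(v)+1$ lines. Lemma 1 and (2) give
$$y(u)^2-y(v)^2\le\tfrac12f(u)\big(D(u)+D(v)+1\big)\le f(u)\big(y(u)+y(v)\big),$$
which proves (3).

**A short path.** Let $u_0,\dots,u_r$ be a simple path with $1\le r\le k$, in which $u_0,\dots,u_{r-1}$ are load buses. We claim that
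$$y(u_0)\le8k^4\,y(u_r)\max_{i<r}\sigma(u_i).\tag{4}$$
Let $v$ be the first bus of least drop on the path. If $v=u_0$, the claim is immediate. Otherwise let $w$ have the largest flow among the buses before $v$.

Apply Lemma 4 to the path ending at $v$, with $X\le kf(w)$. It gives $\varphi(w)\le2k\varphi(v)+k^3f(w)(D(v)+1)$. By (2) and $y(v)\le y(w)$,
$$y(w)^2\le2ky(v)^2+2k^3f(w)y(v)\le4k^3\sqrt{\sigma(w)}\,y(w)y(v).$$
By (3) and (2), $y(u_0)\le y(w)+kf(w)\le2k\sqrt{\sigma(w)}\,y(w)$. These two bounds and $y(v)\le y(u_r)$ prove (4).

**The optimal tree.** Let $T^*$ be optimal, with flows $f^*$. Write $\ln_+=\max\{\ln,0\}$, and put
$$\lambda=\ln(8k^6),\qquad\omega(u)=\frac\lambda k+\ln_+\frac{\sigma(u)}{k^2}.$$
Cut the $T^*$-path from a bus $z$ to the substation into pieces of $k$ lines, the last possibly shorter. Take logarithms in (4) and add over the pieces. Since $y=1$ at the substation, we obtain
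$$\ln y(z)\le\lambda+\sum_u\omega(u),\tag{5}$$
where $u$ ranges over the load buses of that path.

To bound $\omega$, note that for $t>0$,
$$\big|\{u:f(u)\ge tD(u)\}\big|\le n/t.\tag{6}$$
Indeed, this set of load buses is closed under taking load-bus ancestors in $T$. Consider its members that have no proper descendant in it. Their paths to the substation cover the set, and their subtrees are disjoint. Summing over them bounds its size by $\sum D(u)\le\sum f(u)/t\le n/t$.

It follows that
$$\sum_u\ln_+^2\frac{\sigma(u)}{k^2}\le\int_0^\infty2t\,\frac{n}{k^2e^t}\,dt=\frac{2n}{k^2}.$$
Hence $\|\omega\|_2\le(\lambda+\sqrt2)\sqrt n/k\le2\lambda\sqrt n/k$.

Let $\mu$ be the largest flow in $T$, so $L(T)\le n\mu^2$. If $\mu<\sqrt n$, then $L(T)\le n\,\mathrm{OPT}$, which suffices by Assumption 1.

Otherwise, the $\mu$ buses supplied through a line of flow $\mu$ have $\varphi\ge\mu$, and so $\ln y\ge\frac14\ln n$. Assumption 1 gives $\lambda\le\frac18\ln n$. Sum (5) over these buses and apply the Cauchy–Schwarz inequality:
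$$\frac{\mu\ln n}8\le\sum_uf^*(u)\omega(u)\le\sqrt{\mathrm{OPT}}\cdot\frac{2\lambda\sqrt n}k.$$
Squaring and using $L(T)\le n\mu^2$ completes the proof. ∎

**Corollary 1.** *For every fixed $k$, the locality gap on uniform networks, planar or not, is $\Theta(n^2/\log^2n)$.*

## 6. Non-Uniform Resistances

With general resistances the gap becomes superpolynomial, and $k$ enters the exponent.

**Theorem 4 (General resistances).** *With unit demands and arbitrary resistances, the locality gap is $n^{\Theta(n/k)}$.*

*Proof.* **Upper bound.** The total resistance of an optimal tree $T^*$ is at most $\mathrm{OPT}$. Let $u_0,\dots,u_r$ be a path in $T^*$ with $r\le k$, and let $v$ be its first bus of least drop. If $v\ne u_0$, then Lemma 4, with $X\le n$ and $D\le\varphi$, gives $\varphi(u_0)\le3n^2\varphi(v)+n^2\mathrm{OPT}$. In either case,
$$\varphi(u_0)+\mathrm{OPT}\le3n^2\big(\varphi(u_r)+\mathrm{OPT}\big).$$
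Iterating toward the substation and summing over buses gives $L(T)\le n(3n^2)^{\lceil n/k\rceil}\mathrm{OPT}$.

**Construction.** Let $K=k+2$, and take integers $F>13K$ and $2\le m\le F$. Put $R_t=(F/3)^{t-1}$. Each *stage* $t=1,\dots,m$ has $K$ trunk buses $a_{t,1},\dots,a_{t,K}$ and $K$ *light* buses. The tree $T$ has the following lines:

- a *trunk line* of resistance $R_t$ from $a_{t-1,i}$ to $a_{t,i}$, where $a_{0,i}$ is the substation;
- a *spoke* of resistance $FR_t$ from the substation to each light bus of stage $t$;
- lines of resistance zero from each $a_{m,i}$ to $F$ new leaves.

The ties form one path of resistance zero. It visits the trunk buses of stage 1, then the light buses of stage 1, then the trunk buses of stage 2, and so on.

Call the trunk buses and the new leaves *heavy*. In $T$, the subtree of $a_{t,i}$ has $W_t=F+m-t+1\in[F,2F]$ heavy buses.

**Local optimality.** Let $T'\ne T$ close at most $k$ ties, and let $g_e$ count the heavy buses it supplies through $e$. Then
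$$L(T')\ge\sum_eR_eg_e^2+\sum_{b\text{ light}}\ \sum_{e\text{ supplying }b}R_e(1+2g_e).\tag{7}$$
The inequality is strict if two light buses share a spoke. For $T$ it is an equality.

A *run* is a component of the tie path after its open ties are removed. A run contains trunk buses of at most one stage and light buses of at most one stage. In $T'$, each run is supplied through a single line, its *entry*. Let $t$ be the last stage with a displaced trunk bus, or $0$ if there is none.

Consider a stage $\tau>t$. Its trunk lines contribute at least as much to the first sum in (7) as they do in $T$. For a light bus of this stage, the entry of its run is a stage-$\tau$ spoke or a trunk line of stage $\tau$ or $\tau+1$. The bus therefore contributes at least $FR_\tau$, its value in $T$. If the entry is a trunk line, it contributes at least $(1+2F)R_\tau$.

If $t=0$, some light bus is displaced. It either shares a spoke or is supplied through a trunk line, so $L(T')>L(T)$.

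Suppose $t\ge1$. Each $a_{t,i}$ still supplies its $W_t$ heavy buses. The entry of its run is a stage-$t$ trunk line, or a spoke of resistance at least $3R_t$. Since some $a_{t,i}$ is displaced, either two of them share an entry or one entry is a spoke. These entries therefore contribute at least $(K+2)R_tW_t^2$ to the first sum in (7).

In $T$, the stages up to $t$ contribute at most
$$KR_tW_t^2+4KF^2\sum_{\tau<t}R_\tau+KF\sum_{\tau\le t}R_\tau\le KR_tW_t^2+26KFR_t.$$
Hence $L(T')-L(T)\ge(2F^2-26KF)R_t>0$.

**The ratio.** Take $m=F=\lfloor n/(3K)\rfloor$, and attach any remaining buses to the substation by lines of resistance zero. One stage-1 trunk line and the lines of resistance zero form a spanning tree, so $\mathrm{OPT}\le n^2$. On the other hand, $L(T)\ge(F/3)^{F-1}=n^{\Omega(n/k)}$. ∎

All the comparisons between $T$ and $T'$ were strict, so the zero resistances may be replaced by sufficiently small positive ones.

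**Corollary 2.** *With arbitrary positive demands and resistances, the locality gap is unbounded on networks with $4(k+2)$ load buses.*

*Proof.* Take $m=2$ above, and absorb the $F$ leaves at each $a_{2,i}$ into its demand. This changes no losses. We have $L(T)\ge KF^3/3$ and $\mathrm{OPT}\le K^2(F+4)^2$. Let $F$ tend to infinity. ∎

## 7. Conclusion

We determined the order of the locality gap of branch exchange on uniform networks, for any fixed number of simultaneous exchanges. Compared with an arbitrary spanning tree, local optimality gains a factor of order $\log^2n$ in the worst case, and only a constant factor at maximum degree four. With general resistances the gap is $n^{\Theta(n/k)}$. Since branch exchange never increases the loss, starting it from the trees of [6] or [9] gives a much stronger worst-case guarantee than enlarging its neighborhood by any fixed amount.

Our uniform examples are asymptotic and have very large constants, so they do not predict behavior on networks as small as the one tested in [1]. The powers of $k$ in Theorems 1 and 3 also do not match. It would be interesting to find the correct power, and to determine the gap on the full uniform grid.
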